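# The Limits of Accuracy in Robust Inference of Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how accurately the quantities behind the robust inference of dependency trees can be computed. Under the imprecise Dirichlet model there are three of them: the lower and the upper expectation of mutual information, and the lower expectation of the difference between two adjacent edges. Zaffalon and Hutter approximate each with error $O(\sigma^2)$, where $\sigma$ is of the order of the inverse sample size. Assuming $\mathrm P\ne\mathrm{NP}$, we determine the best exponent attainable in polynomial time over arbitrary finite alphabets, and the three answers differ. For the comparison of edges, the exponent 2 is optimal. For the lower expectation, a convex program reaches $O(\sigma^4)$, and the exponent 4 is optimal. For the upper expectation, every exponent is attainable. All results hold for every fixed rational prior strength. Finally, we show that recognizing a strong edge is coNP-hard with only three variables.

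**Keywords.** Robust inference, mutual information, imprecise Dirichlet model, spanning trees, convex programming, hardness of approximation.

## 1 Introduction

The setting of this paper is as follows. A sample of $n$ observations of some categorical variables is given, and we want the tree that best approximates their dependencies. If the distribution were known, this would be a maximum spanning tree with mutual information as edge weight [CL68]. Zaffalon and Hutter [ZH05] describe the unknown distribution by Walley's *imprecise Dirichlet model* (IDM) [Wal96], the set of all Dirichlet priors of a given strength $s$. Each prior gives its own expected edge weights. Their method reports *strong edges*, which belong to every optimal tree for every prior.

The method rests on three optimization problems over the priors. Disjoint edges are compared through the lower and upper expected mutual information, $\underline I$ and $\overline I$. Adjacent edges $a$ and $b$ are compared through $\underline D=\min(I^a-I^b)$. These problems are not convex, and [ZH05] solves them by Taylor expansion up to $O(\sigma^2)$, where $\sigma=s/(n+s)$.

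We ask how far the exponent 2 can be raised in polynomial time. Section 2 makes the question precise. If $\mathrm P\neq\mathrm{NP}$, the answer is the following.

| Quantity | Known exponent | Best possible exponent | Section |
|---|---|---|---|
| $\underline D$ | 2 | 2 | 3 |
| $\underline I$ | 2 | 4 | 4 and 5 |
| $\overline I$ | 2 | unbounded | 6 |

The exponent 4 has a structural cause. Minimizing ordinary mutual information over the IDM turns out to be a convex problem in suitable coordinates. The posterior expectation differs from ordinary mutual information by a digamma correction, whose curvature contributes at order $\sigma^4$. On nearly independent tables, this curvature is enough to encode an NP-hard problem. Section 7 gives an example, and Section 8 draws consequences for strong edges and contamination neighbourhoods.

To our knowledge, $O(\sigma^2)$ is the best previous guarantee for all three quantities, and no hardness result was known for them. Hutter [Hut03, Hut09] finds the exact IDM interval for entropy and second-order intervals for general estimators. He notes in [Hut09] that exact solutions for mutual information are unknown. Stefani et al. [SHJS13] minimize mutual information over a total variation ball when one variable is binary, by a grid search over its marginal. Kovačević et al. [KSS12] prove that maximizing mutual information with prescribed marginals is NP-hard, and Bruno and Vaccaro [BV26] prove hardness for the information bottleneck and the privacy funnel. Those problems have different feasible sets. Here the only freedom is to add $s$ virtual observations to a table of integers, and $s$ may be 1.

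## 2 Background

### 2.1 Expected mutual information

**The model.** Fix a rational $s>0$ and put $N=n+s$. Constants in $O(\cdot)$ may depend on $s$. An index replaced by $+$ is summed over. Let $\mathbf n=(n_{ij})$ be the table of counts of two variables. A prior of the IDM is a table $x\ge0$ of real virtual counts with $x_{++}=s$. As in [ZH05], we include the boundary of this simplex. The posterior is Dirichlet with parameter $c=\mathbf n+x$, which ranges over

$$\mathcal C=\{c:\ c\ge\mathbf n,\ c_{++}=N\}.$$

For a real function $f$, write

$$S_f(c)=\sum_{ij}f(c_{ij})-\sum_if(c_{i+})-\sum_jf(c_{+j})+f(c_{++}).$$

Let $\psi$ be the digamma function, $\varphi(z)=z\psi(z+1)$ and $F=S_\varphi$. The posterior expectation of mutual information is $I=F(c)/N$ [WW95, Hut01]. Its minimum and maximum over $\mathcal C$ are $\underline I$ and $\overline I$.

For three variables $X,Y,Z$, the counts and virtual counts form three-way tables. Let $a$ be the edge $XY$ and $b$ the edge $YZ$. Their expected weights $I^a,I^b$ are computed from the two-way marginals, and $\underline D=\min_x(I^a-I^b)$. Edge $a$ *dominates* $b$ when $\underline D>0$.

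**Main term and correction.** Put $r(z)=\varphi(z)-z\log z$. Then

$$F=J+R,\qquad J=S_{z\log z},\qquad R=S_r .$$

Let $\operatorname{kl}(y,z)=y\log(y/z)-y+z\ge0$, and let $\operatorname{KL}$ be its sum over the cells of two tables. Let $\hat c_{ij}=c_{i+}c_{+j}/c_{++}$. For every positive table $e$ of rank one, we have the classical identities

$$J(c)=\operatorname{KL}(c,\hat c),\qquad \operatorname{KL}(c,e)=J(c)+\operatorname{KL}(\hat c,e).\tag{1}$$

The second holds because $c$ and $\hat c$ have the same marginals and $\log(\hat c_{ij}/e_{ij})$ is a row term plus a column term.

Appendix A shows that for $z\ge1$ and $l\ge1$,

$$|r(z)|\le1,\qquad |r^{(l)}(z)|\le\frac{l!}{12z^{l+1}},\qquad r''(z)=-\frac1{6z^3}+O(z^{-4}).\tag{2}$$

It also shows that $\varphi''$ is decreasing, with

$$\frac1{z+1}\le\varphi''(z)\le\frac1{z-1}\qquad(z>1).\tag{3}$$

### 2.2 Orders of accuracy

Let $\nu$ be the smallest count in a table and $\rho=\nu/n$ its smallest relative frequency. If $\nu\ge1$, the table has at most $1/\rho\le n$ cells. The remainder bounds in [ZH05, Sections 4.3–4.4] consist of $O(1/\rho)$ terms, each of size $O(\sigma^2/\rho)$. Their error is therefore $O(\rho^{-2}\sigma^2)$. We allow any polynomial dependence on $1/\rho$.

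**Definition 1.** An algorithm for $\underline I$, $\overline I$ or $\underline D$ has *order* $k$ if there is a constant $C$ such that, on every table with positive counts, it runs in time at most $Cn^C$ and errs by at most $C\rho^{-C}\sigma^k$.

Here $k$ need not be an integer. The constant may depend on $s$ and $k$, but not on the alphabets, since for fixed alphabets a grid search attains any order. Shifting an estimate by its error bound makes it conservative without changing its order. Time polynomial in $n$, rather than in $\log n$, is allowed because the input may be the list of observations. This makes the lower bounds stronger.

**Theorem 2.** *For every fixed rational $s>0$:*

1. *$\underline D$ has no algorithm of order greater than 2, unless $\mathrm P=\mathrm{NP}$.*
2. *$\underline I$ has an algorithm of order 4. It has none of greater order, unless $\mathrm P=\mathrm{NP}$.*
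3. *$\overline I$ has algorithms of every order.*

These statements are proved in Theorems 4, 7, 11 and 13.

## 3 Hardness of comparing edges

### 3.1 Exact covers

Consider $q$ elements and $q$ triples of elements, with each element in exactly three triples. It is NP-complete to decide whether some of the triples partition the elements [Gon85]. Such a subfamily is an *exact cover*.

An *incidence* is a pair $j=(S,e)$ of a triple $S$ and an element $e\in S$. There are $3q$ incidences. Given a probability vector $y$ on them, let $y_S$ and $y_e$ be its sums over the incidences of $S$ and of $e$. For $\frac17\le\beta\le\frac15$, define

$$Q(y)=\sum_ey_e^2-\beta\sum_Sy_S^2-\frac{1-3\beta}q .$$

**Proposition 3.** *If an exact cover exists, $\min Q=0$. Otherwise $\min Q\ge1/(175q^2)$.*

*Proof.* Expanding the squares gives

$$Q(y)=(1-3\beta)\sum_e\Big(y_e-\frac1q\Big)^2+6\beta\!\!\sum_{\text{same element}}\!\!y_jy_{j'}+\beta\!\!\sum_{\text{same triple}}\!\!(y_j-y_{j'})^2,$$

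where the last two sums run over unordered pairs of distinct incidences. All terms are nonnegative. They vanish if $y_j=1/q$ on the incidences of an exact cover.

Suppose $Q(y)<1/(175q^2)$. All three coefficients are at least $1/7$, so each square or product is below $1/(25q^2)$. For each element, the three values $qy_j$ thus sum to more than $4/5$ and have pairwise products below $1/25$. Hence two of them are below $1/5$ and one is above $2/5$. Call the latter incidence large.

Within a triple, the values $qy_j$ differ by less than $1/5$. So either all or none of its incidences are large, and the triples with large incidences form an exact cover. ∎

### 3.2 Optimality of the second order

**Theorem 4.** *Take an instance of exact cover with $q$ larger than a constant, and a multiple $M\ge q^4$ of $2q+2$. In time polynomial in $M$, one can construct a three-way table with $n=\Theta(q^5M)$ and $1/\rho=O(q^6)$ such that*

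$$\underline D\le-\sigma^2\ \text{ if an exact cover exists},\qquad \underline D\ge\sigma^2\ \text{ otherwise}.$$

*Hence $\underline D$ has no algorithm of order greater than 2, unless $\mathrm P=\mathrm{NP}$.*

*Proof.* The values of $Y$ are the incidences. The variables $X$ and $Z$ each have $2q+2$ values: the triples, the elements and two extra values. We first define the marginal tables $\mathbf n^a$ and $\mathbf n^b$, with $Y$ indexing the columns of both.

**The tables.** Put $P=q^4M$. The rows of $\mathbf n^b$ are as follows.

| Row | At its own three incidences | Elsewhere | Total |
|---|---|---|---|
| triple | $2M$ | $7M$ | $AM$, with $A=21q-15$ |
| element | $2M$ | $M$ | $BM$, with $B=3q+3$ |
| extra | – | $P$ | $3qP$ |

The table $\mathbf n^a$ differs only in the first eight columns of the extra rows. For $l=1,\dots,4$, columns $2l-1$ and $2l$ of these rows hold the block

$$\begin{pmatrix}P+\tau_l&P-\tau_l\\P-\tau_l&P+\tau_l\end{pmatrix},$$

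with integers $0\le\tau_l=O(\sqrt P)$ chosen below. The two tables have the same row and column sums.

To build the three-way table, put $M/(2q+2)$ observations in every cell. This uses $M$ from each entry of both marginals. Add $\min(n^a_{ij},n^b_{ij})-M$ observations to cell $(i,j,i)$. In each of the eight modified columns, $\tau_l$ observations remain in one extra row of $\mathbf n^a$ and in the other extra row of $\mathbf n^b$. Put them in the corresponding cell. The stated bounds on $n$ and $\rho$ follow.

**The minimizing prior.** Let $E(c)=\sum_{ij}\varphi(c_{ij})-\sum_i\varphi(c_{i+})$. The terms for $Y$ cancel in the difference of the weights, so

$$N(I^a-I^b)=E(\mathbf n^a+x^a)-E(\mathbf n^b+x^b).$$

Here $(x^a,x^b)$ ranges over all pairs of nonnegative tables with total $s$ and equal column sums. By (2), throughout this range and for either table,

$$\partial E/\partial c_{ij}=\log(n_{ij}/n_{i+})+O(1/M).$$

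In column $j=(S,e)$, the ratio $3q\,n_{ij}/n_{i+}$ is at most $1/3$ in row $S$ and at least $12/7$ in row $e$. In all other rows it lies in $[6/7,8/7]$. At a minimum, therefore, $x^a$ puts all the mass of this column in row $S$, and $x^b$ puts it in row $e$. Call this mass $sy_j$.

Both cells have count $2M$, so their contributions cancel exactly. Only the row terms vary. With $\beta=B/A\in[\frac17,\frac15]$, Taylor's formula gives

$$N(I^a-I^b)=E(\mathbf n^a)-E(\mathbf n^b)+s\log\beta+\frac{s^2}{2BM}\Big(Q(y)+\frac{1-3\beta}q\Big)+O(M^{-2}).\tag{4}$$

**Moving the threshold to zero.** Put

$$G=\frac{s^2}{350q^2BM},\qquad T=-s\log\beta-\frac{s^2(1-3\beta)}{2qBM}-\frac G2 .$$

Then $s\le T\le2s$. Choose an integer within 1 of $PT/2$ and write it as $\tau_1^2+\dots+\tau_4^2$. This is possible by Lagrange's four-square theorem, and exhaustive search takes polynomial time. By (2),

$$E(\mathbf n^a)-E(\mathbf n^b)=2\sum_l\big[\varphi(P+\tau_l)+\varphi(P-\tau_l)-2\varphi(P)\big]=T+O(1/P).$$

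Both $1/P$ and $M^{-2}$ are $O(G/q)$. Thus (4) becomes

$$N\underline D=\frac{s^2}{2BM}\min Q-\frac G2+O(G/q).$$

By Proposition 3, this is at most $-G/4$ if an exact cover exists, and at least $G/4$ otherwise. Since $G/N=\Theta(q^2\sigma^2)$, the claimed gap holds for large $q$.

An algorithm of order $k>2$ errs on these tables by at most $q^{O(1)}\sigma^k$. This is below $\sigma^2$ when $M$ is a sufficiently large polynomial in $q$. The sign of its output then decides exact cover. ∎

## 4 Fourth-order estimates for the lower expectation

We keep the main term $J$ exact and linearize only the correction $R$. We then use (1) to write $J$ as a minimum over rank-one tables, a device familiar from rate-distortion theory [Bla72]. The resulting objective is not jointly convex. It becomes convex once the prior has been minimized out and a small penalty has been added.

### 4.1 A convex program

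Assume $\nu\ge1$ and put $\varepsilon=\nu^{-2}$. Define

$$\ell_{ij}=r'(n_{ij})-r'(n_{i+})-r'(n_{+j})-\frac\varepsilon4,\qquad R_0=R(\mathbf n)-r(n)+r(N)+\frac{s\varepsilon}4 .$$

By (2), $-\varepsilon/2\le\ell_{ij}\le0$. For $c=\mathbf n+x\in\mathcal C$, each of $\sum x_{ij}^2$, $\sum x_{i+}^2$ and $\sum x_{+j}^2$ is at most $s^2$. Taylor's formula therefore gives

$$|R(c)-R_0-\ell\cdot x|\le\frac{s^2}{4\nu^3}.\tag{5}$$

It remains to estimate

$$\Lambda=\min_{c\in\mathcal C}\big[J(c)+\ell\cdot(c-\mathbf n)\big].$$

Let $w_{ij}=Nn_{i+}n_{+j}/n^2$. For real vectors $\alpha,\beta$, put $e_{ij}=\exp(\alpha_i+\beta_j)$ and

$$\Psi(\alpha,\beta)=\varepsilon\operatorname{KL}(w,e)+\min_{x\ge0,\ x_{++}\le s}\big[\operatorname{KL}(\mathbf n+x,e)+\ell\cdot x\big].\tag{6}$$

The constraint on the total of $x$ is now an inequality. This fixes the sign of its Lagrange multiplier, which the next proof needs.

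**Proposition 5.** *The function $\Psi$ is convex.*

*Proof.* The inner problem in (6) is convex in $x$ and strictly feasible. Lagrange duality gives

$$\Psi(\alpha,\beta)=\sup_{\mu\ge0}\Big[\sum_{ij}G_{ij,\mu}(\alpha_i+\beta_j)-\mu s\Big],$$

where

$$G_{ij,\mu}(z)=\varepsilon\operatorname{kl}(w_{ij},\mathrm e^z)+\min_{y\ge n_{ij}}\big[\operatorname{kl}(y,\mathrm e^z)+(\ell_{ij}+\mu)(y-n_{ij})\big].$$

The unique minimizer is $y=\max(n_{ij},\mathrm e^{z-\ell_{ij}-\mu})$. Differentiation yields

$$G_{ij,\mu}'(z)=\min\Big\{(1+\varepsilon)\mathrm e^z-n_{ij},\ \big(1+\varepsilon-\mathrm e^{-\ell_{ij}-\mu}\big)\mathrm e^z\Big\}-\varepsilon w_{ij}.$$

Since $\mathrm e^{-\ell_{ij}-\mu}\le \mathrm e^{\varepsilon/2}\le1+\varepsilon$, both functions in the braces are nondecreasing. Hence $G_{ij,\mu}$ is convex, and $\Psi$ is a supremum of convex functions. ∎

### 4.2 Accuracy

Let $\Psi^*$ be the minimum of $\Psi$ on the box $|\alpha_i|,|\beta_j|\le\lceil\log N\rceil$.

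**Proposition 6.** $\Lambda\le\Psi^*\le\Lambda+4s^2/\nu^3$.

*Proof.* By (1), every value of $\Psi$ is at least $J(c)+\ell\cdot(c-\mathbf n)$ for some $c\ge\mathbf n$ with $c_{++}\le N$. Choose $\lambda\ge0$ so that $c'=c+\lambda\hat c$ has total $N$. The log-sum inequality gives

$$J(c')=\operatorname{KL}(c+\lambda\hat c,\ \hat c+\lambda\hat c)\le\operatorname{KL}(c,\hat c)=J(c).$$

The linear term does not increase either, because $\ell\le0$. As $c'\in\mathcal C$, the first inequality follows.

For the second, let $c=\mathbf n+x$ attain $\Lambda$. Take $\alpha_i=\log(c_{i+}/\sqrt N)$ and $\beta_j=\log(c_{+j}/\sqrt N)$. This point lies in the box and has $e=\hat c$, so $\Psi^*\le\Lambda+\varepsilon\operatorname{KL}(w,\hat c)$. Both $w$ and $\hat c$ have rank one and total $N$, hence

$$\operatorname{KL}(w,\hat c)=\sum_i\operatorname{kl}(w_{i+},c_{i+})+\sum_j\operatorname{kl}(w_{+j},c_{+j}).$$

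Since $\operatorname{kl}(y,z)\le(y-z)^2/z$, the first sum is at most $\nu^{-1}\sum_i(sn_{i+}/n-x_{i+})^2\le2s^2/\nu$. The same bound holds for the second. ∎

**Theorem 7.** *For every table with positive counts, one can compute an interval that contains $\underline I$ and has length at most*

$$\frac{5s^2}{(n+s)\,\nu^3}=O(\rho^{-3}\sigma^4).$$

*The time is polynomial in the number of cells and in $\log n$.*

*Proof.* By (5) and Proposition 6,

$$R_0+\Psi^*-\frac{17s^2}{4\nu^3}\ \le\ N\underline I\ \le\ R_0+\Psi^*+\frac{s^2}{4\nu^3}.$$

It suffices to compute $R_0+\Psi^*$ within $s^2/(4\nu^3)$.

The inner minimum in (6) is attained at $n_{ij}+x_{ij}=\max(n_{ij},e_{ij}\mathrm e^{-\ell_{ij}-\mu})$, where $\mu\ge0$ is the least value for which $x_{++}\le s$. Bisection on $\mu$ thus evaluates $\Psi$ to any number of digits in polynomial time. Given such an evaluation procedure, the ellipsoid method minimizes a convex function on a box in time polynomial in the input length and the number of digits required [GLS88, Section 4.3]. ∎

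## 5 Optimality of the fourth order

If $\mathcal C$ contains many rank-one tables, then $J$ vanishes on all of them and $R$ decides the minimum. We construct counts for which these tables are described by Lipschitz constraints, and for which $R$ rewards large variance.

### 5.1 Lipschitz vectors of large variance

The largest variance of a Lipschitz function on a graph is the *spread constant* of Alon, Boppana and Spencer [ABS98]. Farhadi, Louis and Tetali [FLT20] showed that it is NP-hard to compute to high precision on weighted stars, using the fact that variance favours balanced signs. We use the same effect. Our instances must also have small integer data and bounded rank, so we give a separate reduction.

Take a graph on the vertices $1,\dots,q$, with $q$ even and $p\ge1$ edges, and an integer $h\ge1$. A *good bisection* splits the vertices into equal halves and leaves at least $h$ edges uncut. Deciding whether one exists is NP-complete [GJS76].

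Our *nodes* are the vertices and $p+1$ *links*. Link $0$ is a hub, and link $e\in\{1,\dots,p\}$ stands for the $e$-th edge, with endpoints $e_1,e_2$. For vertices $v,v'$ and links $e,e'$, define symmetric lengths

$$W(v,v')=4(v-v')^2,\qquad W(e,e')=4(e-e')^2,$$

$$W(v,0)=1,\qquad W(v,e)=1+3(v-e_1)^2(v-e_2)^2\quad(e\ge1).$$

Take $L=8qp^2$ copies of each vertex and one copy of each link. This gives a $d\times d$ integer matrix $W$, where $d=Lq+p+1\le2Lq$. Its entries vanish exactly between copies of the same node.

Call $\theta\in\mathbb R^d$ *admissible* if $|\theta_i-\theta_j|\le W_{ij}$ for all $i,j$. Let $V(\theta)=\sum_i\theta_i^2-\theta_+^2/d$, and let $V^*$ be its maximum over admissible vectors.

**Proposition 8.** *If a good bisection exists, $V^*\ge Lq+4h-1$. Otherwise $V^*\le Lq+4h-4$.*

*Proof.* Both $V$ and admissibility are invariant under adding a constant, so let the hub have value 0. Given a good bisection, put $\theta_v=\pm1$ on its halves and $\theta_e=\theta_{e_1}+\theta_{e_2}$. This vector is admissible, and

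$$V(\theta)\ge Lq+4h-4p^2/d\ge Lq+4h-1.$$

For the second claim, note that $V$ is convex. Difference constraints with integer bounds define an integral polytope, so some maximizer is integral. It has $\theta_v\in\{-1,0,1\}$ and $|\theta_e|\le2$. There are three cases.

- If some $\theta_v=0$, then $V\le L(q-1)+4p\le Lq$.
- If all $\theta_v=\pm1$ but the signs are unbalanced, then $|\theta_+|\ge2L-2p\ge L$. Hence $V\le Lq+4p-L/(2q)\le Lq$.
- Otherwise the signs define a bisection, and $\theta_e=0$ on its cut edges. If it is not good, $V\le Lq+4(h-1)$. ∎

### 5.2 Encoding lengths in integer counts

We want a table that falls short of a rank-one table by amounts proportional to $W_{ij}$. These amounts must sum to less than $s$, while the counts must be integers. We therefore place them in the fractional parts of the numbers $\sqrt{n_{ii}n_{jj}}$, using the classical Kronecker substitution.

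Let $\lambda=s/W_{++}$ and $0<\eta<1/3$. Below, $\operatorname{poly}(d)$ denotes a quantity bounded in absolute value by a fixed polynomial in $d$, independent of $\eta$ and $M$. The symbol $O^*$ hides factors polynomial in $d$ and $1/\eta$, independent of $M$. We call $M$ *large* if it exceeds a suitable polynomial in $d$ and $1/\eta$.

**Proposition 9.** *There is an integer $M_1=O^*(1)$ with the following property. For every large $M=M_1T^2$ with $T$ a positive integer, one can construct in polynomial time a symmetric $d\times d$ table $\mathbf n$ of positive integers such that*

$$\alpha_i:=\sqrt{n_{ii}}=\sqrt M+O^*(1),$$

*and the numbers $\delta_{ij}:=\alpha_i\alpha_j-n_{ij}$ satisfy*

$$(1-2\eta)\lambda W_{ij}\le\delta_{ij}\le(1-\eta)\lambda W_{ij}.\tag{7}$$

*Moreover, $\alpha_i=\alpha_j$ whenever $W_{ij}=0$.*

*Proof.* Splitting the nodes into vertices and links divides $W$ into four blocks. Each block is a polynomial of degree at most four in the number of one node, with integer coefficients depending on the other node. Hence

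$$W_{ij}=\sum_{l=1}^{20}f_l(i)\tilde f_l(j),$$

where the factors are integers of size $\operatorname{poly}(d)$ and agree on copies of a node. For an integer $B\ge2$, put

$$\zeta_i=\sum_{l=1}^{20}\big(f_l(i)B^l+\tilde f_l(i)B^{-l}\big).$$

Expand $(\zeta_i-\zeta_j)^2$ in powers of $B$. The constant coefficient is $2(W_{ii}+W_{jj}-W_{ij}-W_{ji})=-4W_{ij}$. Collecting the positive powers in $BZ_{ij}$, with $Z_{ij}$ an integer, we obtain

$$(\zeta_i-\zeta_j)^2=BZ_{ij}-4W_{ij}+\operatorname{poly}(d)/B.\tag{8}$$

Let $K$ be an integer nearest to $(1-\frac32\eta)\lambda B/4$. Define the integers

$$M_1=2KB^{41},\qquad A_i=2KTB^{20}\zeta_i,\qquad n_{ij}=M+A_i+A_j-KZ_{ij}.$$

We will take $B=O^*(1)$, so that $A_i=O^*(\sqrt M)$. Since $n_{ii}=M+2A_i$, the estimate for $\alpha_i$ follows. Also $\alpha_i^2\alpha_j^2=(M+A_i+A_j)^2-(A_i-A_j)^2$, so

$$\alpha_i\alpha_j=M+A_i+A_j-\frac{(A_i-A_j)^2}{2M}+O^*(M^{-1/2}).$$

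The fraction equals $(K/B)(\zeta_i-\zeta_j)^2$. By (8),

$$\delta_{ij}=(1-\tfrac32\eta)\lambda W_{ij}+\operatorname{poly}(d)/B+O^*(M^{-1/2}).$$

Choose $B$ so that $K\ge1$ and the first error is at most $\eta\lambda/4$. For large $M$, so is the second. This proves (7) when $W_{ij}\ge1$. If $W_{ij}=0$, then $A_i=A_j$ and $Z_{ij}=0$, so $\alpha_i=\alpha_j$ and $\delta_{ij}=0$. ∎

### 5.3 The lower expectation near independence

Fix the table of Proposition 9 and put $\tau=\sqrt N-\alpha_+$. By (7), $N-\alpha_+^2=s-\delta_{++}$ lies in $[\eta s,2\eta s]$. For large $M$ this gives

$$\frac{\eta s}{3d}\le\tau\sqrt M\le\frac{2\eta s}d.\tag{9}$$

**Expansion of the correction.** For $c\in\mathcal C$, let $y=c-\alpha\alpha^\top$. The constraint $c\ge\mathbf n$ reads $y\ge-\delta$, and $|y_{ij}|\le s$. In this section we use

$$\ell_0=r'(M)-2r'(dM),\qquad \ell_{ij}=r'(\alpha_i\alpha_j)-r'(\alpha_i\alpha_+)-r'(\alpha_j\alpha_+)-\ell_0,$$

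$$R_1=\sum_{ij}r(\alpha_i\alpha_j)-2\sum_ir(\alpha_i\alpha_+)+r(N)+\ell_0(N-\alpha_+^2),$$

$$H(y)=\frac1{12M^3}\Big[\sum_{ij}y_{ij}^2-d^{-3}\sum_i\big(y_{i+}^2+y_{+i}^2\big)\Big].$$

The cells of $\alpha\alpha^\top$ are $M+O^*(\sqrt M)$ and its marginals are $dM+O^*(\sqrt M)$. By (2), the symmetric matrix $\ell$ has entries $O^*(M^{-5/2})$, and

$$R(c)=R_1+\ell\cdot y-H(y)+O^*(M^{-7/2}).\tag{10}$$

The linear term can be much larger than $H$. We separate the two by splitting the marginals into a symmetric and an antisymmetric part.

**Coordinates.** Define

$$\gamma_i=\frac{c_{i+}+c_{+i}}{2\sqrt N},\qquad \chi_i=\frac{c_{i+}-c_{+i}}{2\sqrt N},\qquad u=\gamma-\alpha,\qquad\theta=\frac{\sqrt M}\lambda\chi,\qquad\xi=c-\hat c.$$

Then $u_+=\tau$ and $\theta_+=0$. Since $c_{i+}$ and $c_{+i}$ are within $s$ of $\alpha_i\alpha_+$, the entries of $u$ and $\chi$ are $O^*(M^{-1/2})$. From $\hat c=(\gamma+\chi)(\gamma-\chi)^\top$ we get

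$$y=(u\alpha^\top+\alpha u^\top)+(\chi\gamma^\top-\gamma\chi^\top)+(uu^\top-\chi\chi^\top)+\xi.\tag{11}$$

In particular,

$$y_{ij}=\lambda(\theta_i-\theta_j)+\sqrt M(u_i+u_j)+\xi_{ij}+O^*(M^{-1/2}).\tag{12}$$

The second bracket in (11) is antisymmetric, so it is orthogonal to $\ell$. Let $g=2\ell\alpha$, a vector with entries $O^*(M^{-2})$. Then (10) yields

$$F(c)=R_1+J(c)+\ell\cdot\xi+g\cdot u-H(y)+O^*(M^{-7/2}).\tag{13}$$

Finally, put

$$F_1=R_1+\tau\min_ig_i,\qquad\Gamma=\frac{(d-1/d)\lambda^2}{6M^3}.$$

At the matrix with entries $\lambda(\theta_i-\theta_j)$, the form $H$ equals $\Gamma V(\theta)$. Since $|y_{ij}|\le s$ and $1/\lambda=\operatorname{poly}(d)$, it follows that

$$\max_{ij}|y_{ij}-\lambda(\theta_i-\theta_j)|\le\eta s\quad\Longrightarrow\quad H(y)=\Gamma\big(V(\theta)+\eta\operatorname{poly}(d)\big).\tag{14}$$

**Proposition 10.** *If $\eta$ is a sufficiently small inverse polynomial in $d$ and $M$ is large, then*

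$$\big|N\underline I-(F_1-\Gamma V^*)\big|\le\Gamma.$$

*Proof.* **Upper bound.** Let $\theta^*$ attain $V^*$, with $\theta^*_+=0$. Let $i_0$ minimize $g_i$, and let $\omega=M^{-3/4}$. Choose

$$\theta=(1-3\eta)\theta^*,\qquad u_i=\tau(1-\omega)\mathbf 1[i=i_0]+\tau\omega/d .$$

With $\chi=\lambda\theta/\sqrt M$ and $\gamma=\alpha+u$, put $c=(\gamma+\chi)(\gamma-\chi)^\top$. This table is positive, has total $N$, and has $\xi=0$ and $J(c)=0$. Equation (12) applies to it, because $u$ and $\chi$ are $O^*(M^{-1/2})$.

We check that $c\ge\mathbf n$. If $W_{ij}\ge1$, then (12), (7) and $u\ge0$ give

$$y_{ij}\ge-(1-3\eta)\lambda W_{ij}-O^*(M^{-1/2})\ge-\delta_{ij}.$$

If $W_{ij}=0$, then $\alpha_i=\alpha_j$, $\chi_i=\chi_j$ and $n_{ij}=\alpha_i^2$. By (9),

$$c_{ij}-n_{ij}\ge\frac{2\alpha_i\tau\omega}d-\chi_i^2\ge\frac{\eta s}{3d^2}M^{-3/4}-O^*(M^{-1})\ge0.$$

So $c\in\mathcal C$. The hypothesis of (14) holds by (9) and (12). Also $g\cdot u=\tau\min_i g_i+O^*(M^{-13/4})$. Therefore (13) gives

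$$N\underline I\le F_1-\Gamma V^*+\Gamma\eta\operatorname{poly}(d)+O^*(M^{-13/4}).\tag{15}$$

**Lower bound.** Now let $c$ minimize $F$ on $\mathcal C$, and write $\|\xi\|=\sum_{ij}|\xi_{ij}|$. The diagonal constraints say $\gamma_i^2-\chi_i^2+\xi_{ii}\ge\alpha_i^2$. Hence

$$u_i\ge-\|\xi\|/\alpha_i.\tag{16}$$

Together with $u_+=\tau$, this implies

$$g\cdot u+\ell\cdot\xi\ \ge\ \tau\min_ig_i-O^*(M^{-5/2})\|\xi\|\ \ge\ \tau\min_ig_i-\frac{\|\xi\|^2}{4N}-O^*(M^{-4}).$$

The last step uses the inequality of arithmetic and geometric means and $N=O^*(M)$. Pinsker's inequality gives $J(c)\ge\|\xi\|^2/(2N)$. Inserting both estimates in (13), we obtain

$$N\underline I\ge F_1+\frac{\|\xi\|^2}{4N}-H(y)-O^*(M^{-7/2}).\tag{17}$$

Since $H(y)=O^*(M^{-3})$, comparing (15) with (17) shows that $\|\xi\|=O^*(M^{-1})$. Then (16) and $u_+=\tau$ give $|u_i|\le\tau+O^*(M^{-3/2})$. By (9) and (12), the hypothesis of (14) holds again.

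From $y\ge-\delta\ge-\lambda W$ we now get $|\theta_i-\theta_j|\le W_{ij}+\eta s/\lambda$. Give all copies of each node the value of one of them, and divide by $1+\eta s/\lambda$. The result is admissible, because nonzero lengths are at least 1. Each coordinate has moved by $\eta\operatorname{poly}(d)$, so $V(\theta)\le V^*+\eta\operatorname{poly}(d)$. By (14) and (17),

$$N\underline I\ge F_1-\Gamma V^*-\Gamma\eta\operatorname{poly}(d)-O^*(M^{-7/2}).\tag{18}$$

First choose $\eta$ so that the factors $\eta\operatorname{poly}(d)$ in (15) and (18) are at most $1/2$. Since $1/\Gamma=M^3\operatorname{poly}(d)$, the remaining errors are at most $\Gamma/2$ for large $M$. ∎

**Theorem 11.** *Unless $\mathrm P=\mathrm{NP}$, $\underline I$ has no algorithm of order greater than 4. This holds even for symmetric $d\times d$ tables with $\rho\ge1/(2d^2)$.*

*Proof.* For large $M$, the table of Proposition 9 has $\rho\ge1/(2d^2)$ and $N=\Theta(d^2M)$. By Propositions 8 and 10, the number $(F_1-N\underline I)/\Gamma$ is at least $Lq+4h-2$ if a good bisection exists. Otherwise it is at most $Lq+4h-3$.

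The number $F_1$ is explicit and can be evaluated within $\Gamma/8$ in polynomial time. An algorithm of order $k>4$ gives $N\underline I$ within $d^{O(1)}M^{1-k}$. This is below $\Gamma/4$ when $M$ is a sufficiently large polynomial in $d$. The sample size is then polynomial in the size of the graph, so the algorithm decides the bisection problem in polynomial time. ∎

## 6 Estimates of every order for the upper expectation

View the cells of a table as the edges of the complete bipartite graph on its rows and columns. Call a cell *minor* if

$$\min(n_{i+},n_{+j})\ge2n_{ij}+s+3,$$

and *major* otherwise.

**Proposition 12.** *Let $\nu\ge s+3$. Some maximizing prior is supported on a matching with at most one minor cell. If there are at least three rows and three columns, the major cells form a forest.*

*Proof.* Choose a maximizer $x$ with smallest support. Suppose it charges two cells $(i,j)$ and $(i,j')$. As mass is moved between them, the second derivative of $F$ is

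$$\varphi''(c_{ij})-\varphi''(c_{+j})+\varphi''(c_{ij'})-\varphi''(c_{+j'})\ge0.$$

An endpoint of this segment is then a maximizer with smaller support, which is impossible. The same argument applies to columns. So the support is a matching.

On a matching, $F(\mathbf n+x)$ equals a constant independent of the matching plus $\sum_{ij}[f_{ij}(x_{ij})-f_{ij}(0)]$, where

$$f_{ij}(z)=\varphi(n_{ij}+z)-\varphi(n_{i+}+z)-\varphi(n_{+j}+z).$$

For a minor cell and $0\le z\le s$, (3) gives

$$\varphi''(n_{i+}+z)\le\frac1{2(n_{ij}+z+1)}\le\frac12\varphi''(n_{ij}+z),$$

and likewise for the column. So $f_{ij}$ is convex. Moving mass between two charged minor cells would again produce a maximizer with smaller support.

Finally, take any cycle of cells, and let $(i,j)$ have the smallest count on it. Row $i$ contains a second cell of the cycle and at least one further cell. Hence $n_{i+}\ge2n_{ij}+\nu$. The same holds for column $j$, so $(i,j)$ is minor. ∎

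**Theorem 13.** *If $\nu\ge s+3$, then $\overline I$ can be computed within $\eta/N$ in time polynomial in the number of cells, $\log n$ and $1/\eta$. Consequently $\overline I$ has algorithms of every order.*

*Proof.* We list polynomially many forests, one of which contains the support of a maximizer. If there are at most two rows or at most two columns, list all matchings. Otherwise list the forest of major cells. For each minor cell, list also the forest obtained from that one by deleting the cell's row and column and adding the cell itself.

Divide the mass $s$ into $K$ equal units. A maximizer can be rounded to whole units, within its support and with the same total, changing each entry by at most $s/K$. Since $|f_{ij}'|\le3(\log N+2)$ on $[0,s]$, a polynomial value of $K$ makes the loss in $F$ at most $\eta/2$.

The best allocation of $K$ units to a matching in a forest is found by dynamic programming. Root each component. For every node and every number of units, store the best value in its subtree, separately for the node being matched or unmatched. Merge the children one at a time, trying all divisions of the units among the part already built, the child's subtree and the joining edge. Merge the components in the same way. This takes polynomial time, including evaluation of the $f_{ij}$ to a total error of $\eta/2$.

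For order $k$, take $\eta=N^{1-k}$. If $1\le\nu<s+3$, return 0. In that case $1/\rho>n/(s+3)$ and $0\le\overline I\le\log n$, so Definition 1 is met with a large enough $C$. ∎

## 7 An example

Consider a $d\times d$ table with all counts equal to $\nu$, and expand around the uniform prior as in [ZH05, Section 5]. Let $I_0$ be the expected mutual information under this prior. The linear term vanishes, so the lower bound of [ZH05] is $I_0-s^2d\,\varphi''(d\nu)/N$.

On the other hand, $J$ vanishes at the uniform prior and the matrix $\ell$ in (5) is constant. Hence $\underline I\ge I_0-s^2/(2N\nu^3)$. By (3), the earlier bound errs by at least

$$\frac{s^2}N\Big(\frac d{d\nu+1}-\frac1{2\nu^3}\Big),$$

so its order is exactly 2. For $d=4$, $\nu=100$ and $s=1$, this error exceeds $6\cdot10^{-6}$. The interval of Theorem 7 is shorter than $4\cdot10^{-9}$.

## 8 Extensions

### 8.1 Strong edges

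The graph algorithms of [ZH05] use the comparison of two edges as an elementary step. Theorem 4 shows that performing this step exactly is coNP-hard. The difficulty cannot be avoided by finding strong edges in another way.

**Theorem 14.** *Under the IDM on three variables, deciding whether a given edge is strong is coNP-hard, even if the data are given as a list of observations.*

*Proof.* Use the table of Theorem 4 with $M=(2q+2)q^4$. Consider the law in which $X=Z$ is uniform on the two extra values and $Y$ is uniform and independent of them. For every prior, $c/N$ is within total variation $O(q^{-3})$ of this law. The corresponding entropies therefore differ by $O(q^{-3}\log q)$. By (2), the corrections $R/N$ are $O(q^2/N)$.

Uniformly in the prior, the weight of $XZ$ thus tends to $\log2$ as $q$ grows, while $I^a$ and $I^b$ tend to 0. For large $q$, every maximum spanning tree consists of $XZ$ and a heaviest one of $a,b$. So $a$ is strong exactly when $\underline D>0$, that is, when no exact cover exists. ∎

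### 8.2 Contamination neighbourhoods

Section 4 also gives an exact result for ordinary mutual information. Let $\pi$ be a positive joint distribution and $0<s<1$. Consider all distributions $(1-s)\pi+st$, with $t$ an arbitrary distribution. In (6), put $\mathbf n=(1-s)\pi$, $\ell=0$ and $\varepsilon=0$, and drop the box constraint.

The proofs of Propositions 5 and 6 then show that $\Psi$ is convex and that $\min\Psi=\Lambda$. Thus the least mutual information in a contamination neighbourhood is exactly the value of a convex program, with one variable for each row and each column.

## 9 Conclusions

We have determined the best polynomial-time order of accuracy for the three optimization problems in the robust inference of trees, assuming $\mathrm P\ne\mathrm{NP}$. The comparison of adjacent edges in [ZH05] already has optimal order. The estimate of the lower expectation can be improved by exactly two orders, and that of the upper expectation by any number.

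The lower bounds concern worst-case tables over growing alphabets, so they leave room for accurate methods on variables with few values. The upper bounds concern tables with positive counts. At an empty cell, the remainder bound of [ZH05] is only of order $\sigma$, and our linearization of $R$ does not apply. Whether $\underline I$ can be computed efficiently within $O(\sigma^2)$ on such tables remains open.

## A Estimates for the digamma function

Binet's formula [AS74, 6.3.21] states that

$$\psi(z)=\log z-\frac1{2z}-\int_0^\infty\frac{\kappa(t)}{t^2+z^2}\,dt,\qquad \kappa(t)=\frac{2t}{\mathrm e^{2\pi t}-1}.$$

Here $\int_0^\infty\kappa(t)\,dt=1/12$. With $\psi(z+1)=\psi(z)+1/z$, we obtain

$$r(z)=\frac12-\int_0^\infty\operatorname{Re}\frac1{z+\mathrm it}\,\kappa(t)\,dt .$$

Differentiating under the integral and using $|z+\mathrm it|\ge z$ gives the first two bounds in (2). The third follows from $|(z+\mathrm it)^{-3}-z^{-3}|\le3t/z^4$.

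In particular $|\varphi''(z)-1/z|\le1/(6z^3)$, which implies (3). Finally, the series $\psi(z+1)=\psi(1)+\sum_{l\ge1}\big(\frac1l-\frac1{l+z}\big)$ gives

$$\varphi''(z)=\sum_{l\ge1}\frac{2l}{(l+z)^3},$$

which is decreasing.
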